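# ONE ACTIVE COORDINATE SUFFICES FOR LOG-LIPSCHITZ LATENTS: THE PRICE OF AN APPROXIMATE SHARED–UNSHARED FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SUDA-MoG explains few-shot diffusion adaptation through latent coordinates in which source and target share all but a few independent factors. How restrictive is this hypothesis? We answer the question for laws whose log-densities relative to the standard Gaussian are $\Lambda$-Lipschitz, with $\Lambda\ge1$. For every such pair, we construct a diffeomorphism under which both laws are within total variation $\varepsilon$ of products that differ only in the mixture weights of one scalar coordinate. Its inverse has Lipschitz constant $O((\Lambda^2+\log(1/\varepsilon))/\varepsilon)$, and its own Lipschitz constant is polynomial in $\Lambda/\varepsilon$. Neither bound depends on the dimension. We prove worst-case lower bounds for small $\varepsilon$, any fixed number of active coordinates, a Gaussian shared factor, and polynomially Lipschitz maps. In this setting the bound on the inverse is optimal up to a constant when $\Lambda^2$ exceeds a large multiple of $\log(1/\varepsilon)$, and up to $O(\log^{3/2}(1/\varepsilon))$ otherwise. Linear active blocks can require a constant fraction of all coordinates. Our map depends on both laws, and we do not claim that it can be learned from few examples.

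## 1 INTRODUCTION

Pretrained diffusion models can be adapted to a new domain from a handful of images. Theoretical accounts attribute this to structure that the two domains have in common (Yang et al., 2024). SUDA-MoG (Anonymous, 2026) describes that structure by an invertible *factor map* $\Phi$, which splits a latent into shared and active blocks. The shared law is inherited, and the active law is a mixture of Gaussians (MoG) calibrated on target examples. The resulting error bound counts only active parameters, with a multiplicative constant that contains the Lipschitz constant of recomposition and decoding.

That analysis takes the factorization as given. It does not say which source–target pairs admit one, how small the active block can be, or how regular $\Phi$ can be. These issues are linked, because a small active block gives no dimension-free guarantee if the dimension reappears in the regularity of $\Phi$. This leads to the question:

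*How far can the active block be shrunk, and what does shrinking it cost?*

We study pairs of laws whose scores differ from the standard Gaussian score by at most $\Lambda$. The class contains all identity-covariance Gaussian mixtures with means of norm at most $\Lambda$. We assume no relation between source and target. At a constant accuracy, a linear active block may need $\Omega(d)$ coordinates in dimension $d$ (Proposition 4.2). General smooth factor maps, which the SUDA-MoG definition allows, behave very differently.

We make three contributions.

- **Localization to one coordinate.** Every pair in the class has a smooth factor map with total-variation error $\varepsilon$, a standard Gaussian shared factor, and a scalar MoG active factor. Both Lipschitz constants are independent of $d$ and polynomial in $\Lambda/\varepsilon$ (Theorem 5.1).
- **The cost of localization.** Fix the active rank, take $\varepsilon$ small, and require a Gaussian shared factor and a polynomially Lipschitz $\Phi$. The worst-case optimal Lipschitz constant of $\Phi^{-1}$ is then $\Theta(\Lambda^2/\varepsilon)$ once $\Lambda^2$ exceeds a large multiple of $\log(1/\varepsilon)$. Below that threshold we determine it up to a logarithmic power (Theorem 5.2, Corollary 5.3).
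- **Polynomial regularity of transport outside a small set.** The Brenier map from the Gaussian to a law in the class agrees, outside probability $\varepsilon$, with a globally bi-Lipschitz map whose two constants are $O(\Lambda^2/\varepsilon)$ (Proposition A.1). Exact transport can require a constant exponential in $\Lambda^2$.

## 2 RELATED WORK

**Few-shot adaptation.** Yang et al. (2024) and Yu & Yu (2026) analyze transfer between laws on or near linear subspaces. Anonymous (2026) assumes a shared–unshared product structure and bounds its calibration error. We derive an approximate product structure from regularity alone.

**Dimension reduction of measures.** The likelihood ratio is a scalar sufficient statistic for two laws (Halmos & Savage, 1949), and conditional quantile transforms produce independent coordinates (Hyvärinen & Pajunen, 1999). These facts suggest rank-one factorizations but give no regularity. Zahm et al. (2018) bound the error of linear reductions by a spectral tail, which need not be small in our class. The closest nonlinear works are Bigoni et al. (2021), Li et al. (2023, Section 6), and Verdière et al. (2025). They bound the error of a given nonlinear feature map through functional inequalities, and the last two use diffeomorphisms. We prove that an accurate diffeomorphism with one feature exists for every pair in the class, with quantitative upper and lower bounds on its regularity.

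**Lipschitz transport.** A $\Lambda$-log-Lipschitz perturbation of the Gaussian is its image under a map with a dimension-free Lipschitz constant (Fathi et al., 2023). Brigati & Pedrotti (2024) obtain the constant $e^{\Lambda^2/2+2\Lambda}$, and Gwóźdź (2026) proves a bound $e^{O(\Lambda^2)}$ for the Brenier map. Exponential growth is necessary. Applied to the thin level sets in our construction, these estimates would be exponential in a power of $1/\varepsilon$. Our polynomial replacement is related to the Sobolev estimates of Kolesnikov (2010) and the Lusin-type approximation of Ambrosio et al. (2018), but it must also preserve global invertibility.

**Limits of push-forward generators.** Gaussian isoperimetry forces a Lipschitz generator to place mass between separated modes (Tanielian et al., 2020; Salmona et al., 2022; Issenhuth et al., 2023). Our lower bounds use this idea. The new difficulty is that the active law is arbitrary and can itself separate modes. Our second example also has no separated modes, since its density relative to the Gaussian lies between $1/2$ and $2$.

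## 3 PRELIMINARIES

### 3.1 Latent Laws

Let $\gamma_d$ denote the standard Gaussian law on $\mathbb R^d$ and its density. Write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The letters $c,C$ denote positive universal constants that may change between occurrences. Define

$$\mathcal P_d(\Lambda)=\Big\{e^V\gamma_d:\ \operatorname{Lip}(V)\le\Lambda,\ \int e^V\,d\gamma_d=1\Big\}.$$

### 3.2 Mixtures of Gaussians

The density of $\sum_j\pi_j\mathcal N(b_j,I)$ relative to $\gamma_d$ is $\sum_j\pi_je^{b_j\cdot x-|b_j|^2/2}$. Its logarithmic gradient is a convex combination of the means. The mixture therefore belongs to $\mathcal P_d(\max_j|b_j|)$, whatever its weights and number of components. Likewise, a law supported in a ball of radius $\varrho$ and observed at Gaussian noise level $\sigma$ belongs to $\mathcal P_d(\varrho/\sigma)$ after centering and rescaling.

## 4 APPROXIMATE FACTORIZATION OF LATENT LAWS

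### 4.1 Factor Maps and Their Constants

**Definition 4.1 (Rank, accuracy, and normalization).** Let $1\le r<d$. A bi-Lipschitz bijection $\Phi=(U,W):\mathbb R^d\to\mathbb R^r\times\mathbb R^{d-r}$ is a *rank-$r$ factor map of accuracy $\varepsilon$* for $(P_S,P_T)$ if there are laws $\mu_S,\mu_T$ on $\mathbb R^r$ and $\lambda$ on $\mathbb R^{d-r}$ such that

$$\mathrm{TV}(\Phi_\#P_a,\ \mu_a\otimes\lambda)\le\varepsilon,\qquad a\in\{S,T\}.\tag{1}$$

It is *normalized* if $\lambda$ can be taken to be a $1$-Lipschitz image of a standard Gaussian of some finite dimension.

We call $\operatorname{Lip}(\Phi)$ the *encoder constant* and $\operatorname{Lip}(\Phi^{-1})$ the *decoder constant*. When the image decoder is the identity, the latter is the constant $L_g$ in Assumption C.2 and Theorem C.8 of Anonymous (2026). Normalization prevents it from being reduced simply by rescaling $\Phi$.

The error in (1) does not increase under noising or decoding. It cannot generally be zero. An exact factorization makes a continuous likelihood ratio constant along the fibers of $U$, which is impossible if that ratio has a strict local maximum.

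### 4.2 Linear Active Blocks

The Greedy construction of Anonymous (2026) selects active coordinates linearly in a base chart. With the identity base chart, no choice of complementary coordinates makes this sufficient for the whole class.

**Proposition 4.2 (Linear blocks can need linear rank).** *For all large $d$ and $P_S=\gamma_d$, there is $P_T\in\mathcal P_d(1)$ such that every rank-$r$ factor map with linear $U$ has accuracy $\varepsilon\ge c-C\sqrt{r/d}$.*

The proof is in Appendix D.

## 5 THEORETICAL ANALYSIS

We first construct a rank-one factor map and then show how little its decoder constant can be improved.

### 5.1 Localization to One Coordinate

**Theorem 5.1 (Dimension-free rank-one factorization).** *Let $d\ge2$, $\Lambda\ge1$, $0<\varepsilon\le1/2$, and $P_S,P_T\in\mathcal P_d(\Lambda)$. There is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^d$ satisfying (1) with*

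$$r=1,\qquad\lambda=\gamma_{d-1},\qquad\mu_a=\sum_k\pi_{a,k}\,\mathcal N(\zeta_k,1),$$

*where both mixtures are finite and have the same means. Moreover,*

$$\operatorname{Lip}(\Phi^{-1})\le C\,\frac{\Lambda^2+\log(1/\varepsilon)}{\varepsilon},\qquad\operatorname{Lip}(\Phi)\le C\Big(\frac{\Lambda}{\varepsilon}\Big)^{21}.\tag{2}$$

The construction cuts the space into thin slabs and divides each slab into cells on which both density ratios are nearly constant. The active coordinate records the cell and the position across the slab. The other coordinates are transported to an approximate Gaussian, using a different map for each cell. These maps are gradients of strongly convex functions, so interpolating between them preserves invertibility. Appendices A and B give the proof.

**Example 1 (Unrelated Gaussian mixtures).** Take any two identity-covariance mixtures with means of norm at most $\Lambda$. They need have no component in common, and their means may span $\mathbb R^d$. In the coordinates of Theorem 5.1, the scores of their product surrogates differ in only one entry at every noise level. This is the score correction in Eq. (10) of Anonymous (2026). Replacing the active coordinate of a source sample by an independent draw from $\mu_T$ and recomposing gives a law within total variation $2\varepsilon$ of $P_T$.

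### 5.2 Lower Bounds on the Decoder Constant

The lower bounds allow arbitrary active laws and do not require smoothness.

**Theorem 5.2 (Cost of a small active block).** *There are universal $\varepsilon_0,c,C>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $r\ge1$, $D,L\ge1$, and $P_S=\gamma_d$. Call $\Phi$ admissible if it is a normalized rank-$r$ factor map of accuracy $\varepsilon$ with $\operatorname{Lip}(\Phi)\le D$ and $\operatorname{Lip}(\Phi^{-1})\le L$.*

*(a) Suppose $\Lambda\ge1$ and $d\ge\Lambda^2\ge Cr\log(D\Lambda/\varepsilon)$. There is a Gaussian mixture $P_T\in\mathcal P_d(\Lambda)$, depending only on $d$ and $\Lambda$, for which an admissible map exists only if*

$$L\ge c\,\Lambda^2/\varepsilon.$$

*(b) Suppose $d\ge(rD/\varepsilon)^{Cr}$. There is $P_T\in\mathcal P_d(1)$ for which an admissible map exists only if*

$$L\ge\frac{c}{\varepsilon\sqrt{r\log(rD/\varepsilon)}}.$$

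Both examples have more cells than an active block with these constants can distinguish. A constant fraction of fibers must then spread over many cells, and isoperimetry forces those fibers to put mass near the cell boundaries. In (a), the target has too little mass there. In (b), the likelihood ratio changes there, although it should be nearly constant along a fiber. Appendix C gives the proof.

To compare the bounds, fix $r\ge1$ and $q\ge22$. For each pair of laws, take the infimum of $\operatorname{Lip}(\Phi^{-1})$ over normalized rank-$r$ factor maps of accuracy $\varepsilon$ with $\operatorname{Lip}(\Phi)\le(\Lambda/\varepsilon)^q$. Let $L^\star(\Lambda,\varepsilon)$ be the supremum of this quantity over $d>r$ and $P_S,P_T\in\mathcal P_d(\Lambda)$.

**Corollary 5.3 (Optimal decoder constant at fixed rank).** *There are $\varepsilon_1,c_1,C_1,C_2>0$, depending only on $r$ and $q$, such that for $\Lambda\ge1$ and $0<\varepsilon\le\varepsilon_1$,*

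$$c_1\frac{\Lambda^2}{\varepsilon}\le L^\star\le C_1\frac{\Lambda^2}{\varepsilon}\qquad\text{if }\Lambda^2\ge C_2\log(1/\varepsilon),$$

$$\frac{c_1}{\varepsilon\sqrt{\log(1/\varepsilon)}}\le L^\star\le C_1\frac{\log(1/\varepsilon)}{\varepsilon}\qquad\text{otherwise.}$$

In the first regime, any fixed number of additional active coordinates therefore improves on one coordinate by at most a constant factor.

A richer shared law, such as a product of MoGs, does not remove the obstruction. It then applies to the product of the two constants.

**Corollary 5.4 (Arbitrary shared laws).** *Take either pair from Theorem 5.2, with its hypotheses satisfied for $D=1$ and accuracy $2\varepsilon$. For every rank-$r$ factor map of accuracy $\varepsilon$, normalized or not, $\operatorname{Lip}(\Phi)\operatorname{Lip}(\Phi^{-1})$ is at least the corresponding lower bound on $L$.*

## 6 CONCLUSION

Every pair of log-Lipschitz perturbations of a Gaussian has an approximate shared–unshared factorization with one active coordinate and dimension-free regularity. At fixed rank, with a normalized shared law and a polynomial encoder constant, the worst-case decoder constant has order $\Lambda^2/\varepsilon$ up to logarithms. Within this class, the existence of a small approximate active block cannot distinguish easy adaptations from hard ones. An explanation of few-shot success must also restrict the factor map or show how it is learned.

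**Limitations.** Our map is built from both population laws. Accuracy is measured in total variation, and we do not bound the factor-space Wasserstein approximation term of Anonymous (2026). The parameter $\Lambda$ may be large for real latents. The encoder exponent $21$ is not optimized, and a gap of order $\log^{3/2}(1/\varepsilon)$ remains for small $\Lambda$.

**Future work.** It remains open whether the dependence on $r$ in Theorem 5.2(b) is attainable as the rank grows, and what the optimal product of the two Lipschitz constants is.

## A BI-LIPSCHITZ TRANSPORT OUTSIDE A SMALL SET

### A.1 Standard Facts

We use the following results throughout the appendices.

1. Let $p,q$ be positive, locally Lipschitz probability densities on $\mathbb R^n$. The Brenier map $\nabla\varphi$ from $p$ to $q$, with $\varphi$ convex, is a $C^1$ diffeomorphism of $\mathbb R^n$. Its inverse is $\nabla\varphi^*$, and $p=q(\nabla\varphi)\det\nabla^2\varphi$ (Brenier, 1991; Cordero-Erausquin & Figalli, 2019).
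2. A Lipschitz function $f$ satisfies $\operatorname{Var}_\gamma f\le\int|\nabla f|^2d\gamma$ and $\int e^{f-\mathbb E_\gamma f}d\gamma\le e^{\operatorname{Lip}(f)^2/2}$.
3. If $\gamma_n(E)=\gamma_1([\alpha,\infty))$, the closed $t$-neighborhood of $E$ has measure at least $\gamma_1([\alpha-t,\infty))$ (Borell, 1975).

### A.2 The Transport Estimate

**Proposition A.1 (Bi-Lipschitz modification).** *Let $\rho=e^V\gamma_n\in\mathcal P_n(B)$ satisfy $\int e^{2V}d\gamma_n\le e^K$, and let $\nabla\varphi$ be the Brenier map from $\gamma_n$ to $\rho$. For $L>2$ and $0<\kappa\le1/4$, there is a $C^{1,1}$ function $\widetilde\varphi$ whose gradient $\Theta$ satisfies*

$$\kappa I\preceq\nabla\Theta\preceq LI\ \text{ a.e.},\qquad\sup_x|\Theta(x)-x|\le B,\qquad\gamma_n(\Theta\ne\nabla\varphi)\le\frac{K}{L-2}+\kappa B^2.$$

Jensen's inequality gives $\mathbb E_\gamma V\le0$, so Fact 2 always permits $K=2B^2$. For $B\ge1$ and $\varepsilon\le1/2$, the choices $L=2+4B^2/\varepsilon$ and $\kappa=\varepsilon/(2B^2)$ give the statement in the introduction.

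Step 1 below uses the classical Monge–Ampère comparison argument. Related displacement estimates appear in Khudiakova et al. (2024) and Gozlan & Sylvestre (2025). Step 2 combines the Alexandrov–Bakelman–Pucci method, in the form of Cabré (1997), with a Jacobian inequality of the kind used for displacement convexity (McCann, 1997). Step 4 is a double envelope in the manner of Lasry & Lions (1986).

*Proof.* Write $\gamma=\gamma_n$.

**Step 1: Bounded displacement.** Fix $h\ne0$ and set

$$\psi(x)=\varphi(x+h)-h\cdot x,\qquad\beta=|h|^2+B|h|,\qquad E=\{\psi>\varphi+\beta\}.$$

For $x\in E$, choose $y$ with $\nabla\varphi(y)=\nabla\psi(x)$. Convexity gives

$$\psi(y)\ge\psi(x)+\nabla\psi(x)\cdot(y-x)>\varphi(x)+\beta+\nabla\varphi(y)\cdot(y-x)\ge\varphi(y)+\beta.$$

Thus $\nabla\psi(E)\subseteq\nabla\varphi(E)$. Changing variables,

$$\gamma(E)\ge\rho(\nabla\psi(E))=\int_E\gamma(x+h)\frac{\rho(\nabla\psi(x))}{\rho(\nabla\psi(x)+h)}\,dx\ge\int_Ee^{(\nabla\psi(x)-x)\cdot h-B|h|}\,d\gamma(x).$$

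On $E$ we have $\nabla\varphi(x+h)\cdot h\ge\varphi(x+h)-\varphi(x)>\beta+h\cdot x$, so the last exponent is strictly positive. The open set $E$ must therefore be empty. Letting $h\to0$ in $\psi\le\varphi+\beta$ yields $|\nabla\varphi(x)-x|\le B$. The inverse map satisfies the same bound.

**Step 2: A contact-set inequality.** Let $(\chi,p,q)$ be either $(\varphi,\gamma,\rho)$ or $(\varphi^*,\rho,\gamma)$. Put $\theta=\chi-|x|^2/2$ and $w=\nabla\theta$. For $0<s<1$, define the closed set

$$\Gamma=\Big\{x:\ \theta(y)\le\theta(x)+w(x)\cdot(y-x)+\frac{|y-x|^2}{2s}\ \text{ for all }y\Big\}.$$

Since $\theta$ is Lipschitz, $\theta(x)-|x-z|^2/(2s)$ attains its maximum for every $z$. A maximizer lies in $\Gamma$ and satisfies $z=x-sw(x)$. Hence $\mathrm{id}-sw$ maps $\Gamma$ onto $\mathbb R^n$.

On $\Gamma$, each eigenvalue $t$ of $\nabla^2\theta$ lies in $(-1,1/s]$, and

$$0\le1-st\le e^{-st}\le(1+t)^{-s}.$$

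Consequently $0\le\det(I-s\nabla^2\theta)\le(\det\nabla^2\chi)^{-s}$. The area formula and Fact 1 give

$$1\le\int_\Gamma p(x-sw)\Big(\frac{q(x+w)}{p(x)}\Big)^s dx.\tag{3}$$

**Step 3: Both contact sets are large.** We use the identity

$$\gamma(x-sw)\Big(\frac{\gamma(x+w)}{\gamma(x)}\Big)^s=\gamma(x)\,e^{-(s+s^2)|w|^2/2}.$$

For $\chi=\varphi$, take $s=1/(L-1)$ and call the contact set $\Gamma_+$. By (3) and Hölder's inequality,

$$1\le\int_{\Gamma_+}e^{sV(\nabla\varphi)}d\gamma\le\gamma(\Gamma_+)^{1-s}\Big(\int e^Vd\rho\Big)^s\le\gamma(\Gamma_+)^{1-s}e^{sK}.$$

Thus $\gamma(\Gamma_+)\ge e^{-K/(L-2)}\ge1-K/(L-2)$.

For $\chi=\varphi^*$, take $s=\kappa/(1-\kappa)$ and call the contact set $\Gamma_-$. Since $V(x-sw)-V(x)-s|w|^2/2\le sB^2/2$,

$$1\le e^{sB^2/2}\int_{\Gamma_-}e^{-sV}d\rho\le e^{sB^2/2}\rho(\Gamma_-)^{1-s}.$$

Here we used $\int e^{-V}d\rho=1$. As $s/(1-s)\le2\kappa$, we obtain $\rho(\Gamma_-)\ge1-\kappa B^2$.

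The set $G=\Gamma_+\cap(\nabla\varphi)^{-1}(\Gamma_-)$ therefore has Gaussian measure at least $1-K/(L-2)-\kappa B^2$. For $x\in G$ and every $y$,

$$\frac\kappa2|y-x|^2\le\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x)\le\frac L2|y-x|^2.\tag{4}$$

The upper bound defines $\Gamma_+$. The lower bound is the Legendre transform of the inequality defining $\Gamma_-$.

**Step 4: A global extension.** Let $\theta=\varphi-|x|^2/2$. Define $\theta_1$ as the supremum of all quadratics with Hessian $-(1-\kappa)I$ lying below $\theta$. Define $\theta_2$ as the infimum of all quadratics with Hessian $(L-1)I$ lying above $\theta_1$. Both operations preserve order and commute with translations and addition of constants. Hence $\theta_1$ and $\theta_2$ are $B$-Lipschitz.

Set $f=(L-1)|x|^2/2-\theta_1$. Since $\theta_1+(1-\kappa)|x|^2/2$ is convex,

$$f(x+h)+f(x-h)-2f(x)\le(L-\kappa)|h|^2.$$

The function $\bar f=(L-1)|x|^2/2-\theta_2$ is the convex envelope of $f$. Thus $\bar f(x)$ is the infimum of $\sum t_if(x_i)$ over convex combinations $x=\sum t_ix_i$. Translating every $x_i$ by $\pm h$ shows that $\bar f$ satisfies the same second-difference bound.

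It follows that $\widetilde\varphi=\theta_2+|x|^2/2=L|x|^2/2-\bar f$ has second differences between $\kappa|h|^2$ and $L|h|^2$. It is therefore $C^{1,1}$ with the stated Hessian bounds, and $|\Theta-\mathrm{id}|=|\nabla\theta_2|\le B$.

For $x\in G$, (4) supplies quadratics $p_-\le\theta\le p_+$ with the two prescribed Hessians, both tangent to $\theta$ at $x$. Then $p_-\le\theta_1\le\theta_2\le p_+$, so $\Theta(x)=\nabla\varphi(x)$. □

## B CONSTRUCTION OF THE RANK-ONE FACTOR MAP

We prove Theorem 5.1. It suffices to assume $\varepsilon\le1/10$ and obtain accuracy $C\varepsilon$, since we may then divide $\varepsilon$ by a universal constant. Write $P_a=e^{V_a}\gamma_d$, $x=(z,x')\in\mathbb R\times\mathbb R^{d-1}$, and $\gamma=\gamma_{d-1}$.

### B.1 Slabs and Cells

**Range.** Fact 2 and Jensen's inequality give $-\Lambda^2/2\le\int V_a\,d\gamma_d\le0$. Hence $\int e^{\pm V_a}d\gamma_d\le e^{\Lambda^2}$ and $\int e^{2V_a}d\gamma_d\le e^{2\Lambda^2}$. By Cauchy–Schwarz, $P_a(E)\le e^{\Lambda^2}\gamma_d(E)^{1/2}$ for every event $E$. Markov's inequality now gives

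$$R=C(\Lambda^2+\log(1/\varepsilon))$$

such that $|z|,|V_S|,|V_T|\le R-1$ with probability at least $1-\varepsilon$ under each $P_a$. Set

$$m=\lceil2R/\varepsilon+2\rceil^2,\qquad\eta=\frac{\varepsilon^2}{3m\Lambda},\qquad K=R+1+\log(m/\varepsilon).$$

In particular, $K\le C(\Lambda^2+\log(1/\varepsilon))$.

**Partition.** For $i\in\mathbb Z$, let

$$I_i=\eta[i,i+1),\qquad I_i^\circ=\eta[i+\varepsilon,i+1-\varepsilon],\qquad F_i(x')=\big(V_S(i\eta,x'),V_T(i\eta,x')\big).$$

Each $F_i$ is $2\Lambda$-Lipschitz. Tile $\mathbb R^2$ by squares of side $\varepsilon$. The *core* of a square is the concentric closed square of side $\varepsilon-2\varepsilon^2$.

Under a uniform random shift of the tiling, a fixed point misses all cores with probability at most $4\varepsilon$. We can therefore fix a shift for which

$$(P_S+P_T)\Big(\bigcup_iI_i\times\{x':F_i(x')\text{ lies in no core}\}\Big)\le8\varepsilon.\tag{5}$$

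Choose a $\sqrt m\times\sqrt m$ block of squares covering $[-R,R]^2$, and label its squares $j=0,\dots,m-1$. For $k=im+j$, let $A_k$ and $A_k^\circ$ be the preimages under $F_i$ of square $j$ and its core. Put $Q_k=I_i^\circ\times A_k^\circ$. Call $k$ *retained* if $|i\eta|\le R$ and $\gamma(A_k^\circ)\ge e^{-K}$. There are finitely many retained indices.

**Discarded mass.** On $I_i\times A_k$ we have $V_a\le R+1$. The sets $I_i\times A_k^\circ$ with $\gamma(A_k^\circ)<e^{-K}$ thus have total $P_a$-mass at most $me^{R+1-K}=\varepsilon$.

For $|i\eta|\le R$ and fixed $x'$, the log-density of $P_a$ varies over $I_i$ by at most $(R+1+\Lambda)\eta\le\varepsilon$. The margins $I_i\setminus I_i^\circ$ of these slabs have total mass at most $2\varepsilon e^\varepsilon$. Together with the choice of $R$ and (5), this gives

$$\sum_{k\text{ retained}}P_a(Q_k)\ge1-C\varepsilon.\tag{6}$$

**Law within a cell.** For retained $k$, the log-density of $P_a$ relative to $dz\otimes\gamma$ oscillates by at most $3\varepsilon$ on $I_i\times A_k$. Therefore

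$$\mathrm{TV}\big(P_a(\cdot\mid Q_k),\ \mathrm{Unif}(I_i^\circ)\otimes\gamma(\cdot\mid A_k^\circ)\big)\le C\varepsilon.\tag{7}$$

Put $\delta_k=\gamma(A_k\setminus A_k^\circ)/\gamma(A_k^\circ)$. The same oscillation bound and (5) give

$$\sum_{k\text{ retained}}P_a(Q_k)\delta_k\le e^{3\varepsilon}\sum_{k\text{ retained}}P_a\big(I_i^\circ\times(A_k\setminus A_k^\circ)\big)\le C\varepsilon.\tag{8}$$

### B.2 Transport Within a Cell

Set

$$M=\frac{K+\log(1/\varepsilon)}{\varepsilon^2},\qquad B=2M\Lambda,\qquad L_0=2+\frac K\varepsilon,\qquad\kappa=\frac{\varepsilon}{B^2}.$$

For retained $k=im+j$, define the probability law

$$\rho_k(dx')\propto\exp\big(-M\operatorname{dist}(F_i(x'),\text{core }j)\big)\,\gamma(dx').$$

Then $\rho_k\in\mathcal P_{d-1}(B)$. Its normalizing constant is at least $\gamma(A_k^\circ)\ge e^{-K}$, so $d\rho_k/d\gamma\le e^K$ and $\int(d\rho_k/d\gamma)^2d\gamma\le e^K$.

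The unnormalized weight equals $1$ on $A_k^\circ$ and is at most $\varepsilon e^{-K}$ outside $A_k$. Hence $\mathrm{TV}(\rho_k,\gamma(\cdot\mid A_k^\circ))\le\delta_k+\varepsilon$. Proposition A.1 gives a gradient map $\Theta_k$ with

$$\kappa I\preceq\nabla\Theta_k\preceq L_0I,\qquad|\Theta_k-\mathrm{id}|\le B,\qquad\mathrm{TV}\big((\Theta_k)_\#\gamma,\gamma(\cdot\mid A_k^\circ)\big)\le\delta_k+3\varepsilon.\tag{9}$$

For every other integer $k$, put $\Theta_k=\mathrm{id}$.

### B.3 Assembling the Map

We record the cell label in the fine structure of $z$. Koehler et al. (2021) similarly use low-order digits to avoid padding a normalizing flow. Here the slabs are thin enough that this step changes the decoder constant by only a constant factor.

**Recording the cell.** The function equal to $j$ on core $j$ is $m/(2\varepsilon^2)$-Lipschitz on the union of the labeled cores. Extend it to $\mathbb R^2$ with the same constant, clip it to $[0,m-1]$, and compose with $F_i$. The resulting function $J_i$ equals $j$ on $A^\circ_{im+j}$ and is $1/(3\eta)$-Lipschitz.

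For $z=\eta(i+t)$ with $0\le t\le1$, define $H(z,x')$ by affine interpolation between these values:

| $t$ | $0$ | $\varepsilon$ | $1-\varepsilon$ | $1$ |
|---|---|---|---|---|
| $H$ | $3im$ | $3(im+J_i(x'))+1$ | $3(im+J_i(x'))+2$ | $3(i+1)m$ |

Each of the three increments lies in $[1,3m]$. Thus $H$ is Lipschitz on $\mathbb R^d$, and almost everywhere

$$\frac1\eta\le\partial_zH\le\frac{3m}{\varepsilon\eta},\qquad|\nabla_{x'}H|\le\frac1\eta.\tag{10}$$

On $Q_k$, the function $H$ depends only on $z$ and maps $I_i^\circ$ affinely onto $[3k+1,3k+2]$.

**Making the active law a mixture.** Let $\tau=\sqrt{2\log(1/\varepsilon)}$ and $\zeta_k=2k(\tau+B)$. Define

$$Y(\zeta_k+t)=3k+1+\frac{\gamma_1([-\tau,t])}{\gamma_1([-\tau,\tau])},\qquad|t|\le\tau.$$

Extend $Y$ affinely across the intervening gaps, each of which has length $2B$ and rise $2$. Since $B\ge\varepsilon^{-2}$, we have $1/B\le Y'\le1$ almost everywhere.

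**Interpolating the transports.** Let $\Theta(u,v)=\Theta_k(v)$ when $|u-\zeta_k|\le\tau$, and interpolate affinely in $u$ across the gaps. By (9), $\Theta$ is $1$-Lipschitz in $u$. For each $u$, the map $\Theta(u,\cdot)$ is the gradient of a function with Hessian between $\kappa I$ and $L_0I$, so it is a bijection.

Define $\Phi(z,x')=(u,v)$ by

$$Y(u)=H(z,x'),\qquad\Theta(u,v)=x'.\tag{11}$$

These equations can be solved uniquely in either direction, so $\Phi$ is a bijection.

### B.4 Constants, Accuracy, and Smoothness

**Constants.** For any two points related by (11), the bounds on $\Theta$, $Y$, and $H$ give

$$|\Delta x'|\le|\Delta u|+L_0|\Delta v|,\qquad|\Delta z|\le\eta|\Delta u|+|\Delta x'|.$$

Hence $\operatorname{Lip}(\Phi^{-1})\le3+2L_0$, which is the first bound in (2). In the other direction,

$$|\Delta u|\le\frac{4Bm}{\varepsilon\eta}|\Delta x|,\qquad\kappa|\Delta v|\le|\Delta x'|+|\Delta u|.$$

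Thus $\operatorname{Lip}(\Phi)\le CB^3m^2\Lambda/\varepsilon^4$. Since $B\le C(\Lambda/\varepsilon)^3$ and $m\le C(\Lambda/\varepsilon)^4$, the second bound follows.

**Accuracy.** Fix a retained $k$ and draw $(z,x')$ from the product law in (7). Then $u$ has law $\mathcal N(\zeta_k,1)$ conditioned on $|u-\zeta_k|\le\tau$, an event of probability at least $1-2\varepsilon$. The variable $v=\Theta_k^{-1}(x')$ is independent of $u$. By (9) and invertibility, its law is within $\delta_k+3\varepsilon$ of $\gamma$. Therefore

$$\mathrm{TV}\big(\Phi_\#P_a(\cdot\mid Q_k),\ \mathcal N(\zeta_k,1)\otimes\gamma\big)\le\delta_k+C\varepsilon.$$

Take $\pi_{a,k}$ proportional to $P_a(Q_k)$ over retained $k$. Summing with (6) and (8) proves (1) with error $C\varepsilon$.

**Smoothness.** We have $\Phi=E_3^{-1}\circ E_2^{-1}\circ E_1$, where

$$E_1(z,x')=(H(z,x'),x'),\qquad E_2(u,x')=(Y(u),x'),\qquad E_3(u,v)=(u,\Theta(u,v)).$$

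Mollify $H$, $Y$, and $\Theta$. Averaging preserves all the derivative bounds above. The resulting layers are therefore smooth diffeomorphisms, and their composition satisfies (2).

For a layer $E$, its approximations $E^{(n)}$ converge pointwise, and their derivatives converge almost everywhere. If a law $\beta$ has a continuous density, change of variables and Scheffé's lemma give $(E^{(n)})^{-1}_\#\beta\to E^{-1}_\#\beta$ in total variation. Approximation in $L^1$ extends this to every absolutely continuous $\beta$. Taking $\beta=E_\#\alpha$ and using invariance of total variation under bijections also gives $E^{(n)}_\#\alpha\to E_\#\alpha$ for absolutely continuous $\alpha$.

Applying these statements to the three layers, a sufficiently fine mollification adds at most $\varepsilon$ to both errors. □

## C LOWER-BOUND ANALYSIS

### C.1 Assumptions and Notation

Let $\Phi=(U,W)$ be admissible, with $\varepsilon\le1/16$. Write $\lambda=\Xi_\#\gamma_n$ with $\Xi$ a $1$-Lipschitz map, and set

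$$\Psi_u(\xi)=\Phi^{-1}(u,\Xi(\xi)),\qquad\rho_u=(\Psi_u)_\#\gamma_n.$$

The map $\Psi_u(\xi)$ is $L$-Lipschitz in each argument, and

$$\mathrm{TV}\Big(P_a,\int\rho_u\,\mu_a(du)\Big)\le\varepsilon.\tag{12}$$

For disjoint open sets $O_1,\dots,O_N\subset\mathbb R^d$, put $g_i=\operatorname{dist}(\cdot,O_i^c)$ and $g=\max_ig_i$. These functions are $1$-Lipschitz.

### C.2 Key Lemma

**Lemma C.1 (Fibers meet the cell boundaries).** *Fix $a\in\{S,T\}$ and $w>0$. Suppose $P_a$ is a mixture of laws $\mathcal N(b,I)$ with $|b|\le b_0$, and $P_a(g_i\ge w)\ge1/(2N)$ for every $i$. Assume*

$$\sqrt N\ge16\Big(1+\frac{96DL(\sqrt r+b_0)}{w}\Big)^r.\tag{13}$$

*Then, on a set of $u$ with $\mu_a$-measure at least $1/8$,*

$$\rho_u(g\ge w)\ge\frac18,\qquad\rho_u(g<w/2)\ge c\min\Big\{1,\frac{w\sqrt{\log N}}L\Big\}.$$

*Proof.* **(i) Covering the active coordinates.** Let $\bar u=\int U\,d\gamma_d$. Applying the Poincaré inequality to each coordinate of $U$ and then translating by $b$ gives

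$$\mathbb E_{P_a}|U-\bar u|\le D(\sqrt r+b_0).$$

Let $\mathcal B$ be the ball about $\bar u$ of radius $16D(\sqrt r+b_0)$. Markov's inequality and (1) give $\mu_a(\mathcal B)\ge7/8$. Put $t=w/(3L)$. By the volume bound and (13), $\mathcal B$ has a $t$-net of at most $\sqrt N/16$ points.

**(ii) Most cells are light.** Call $i$ *heavy* if $\rho_{u_0}(O_i)>N^{-1/2}$ for some net point $u_0$, and *light* otherwise. Disjointness leaves at most $N/16$ heavy indices.

If $|u-u_0|\le t$ and $g_i(\Psi_u(\xi))\ge w/2$, then $\Psi_{u_0}(\xi)\in O_i$. Hence

$$p_i(u):=\rho_u(g_i\ge w/2)\le N^{-1/2}\qquad\text{for }u\in\mathcal B\text{ and light }i.\tag{14}$$

The set $Z=\bigcup_{i\text{ light}}\{g_i\ge w\}$ has $P_a(Z)\ge15/32$. By (12),

$$\int_{\mathcal B}\rho_u(Z)\,\mu_a(du)\ge\frac{15}{32}-\frac1{16}-\frac18\ge\frac14.$$

Thus $\rho_u(Z)\ge1/8$ on a subset of $\mathcal B$ of $\mu_a$-measure at least $1/8$. Fix $u$ in this subset. The first conclusion holds, and $\sum_{i\text{ light}}p_i(u)\ge1/8$.

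**(iii) Isoperimetry.** For light $i$ with $p_i>0$, let $E_i=\{\xi:g_i(\Psi_u(\xi))\ge w/2\}$. Write $p_i=\gamma_1([\alpha_i,\infty))$. Since $N\ge256$, (14) gives $\alpha_i\ge\max\{1,c\sqrt{\log N}\}$.

Let $E_i^t$ be the closed $t$-neighborhood of $E_i$. Fact 3 and the Gaussian tail bound $\alpha_ip_i\le\gamma_1(\alpha_i)$ yield

$$\gamma_n(E_i^t\setminus E_i)\ge\min\{t,\alpha_i\}\,\gamma_1(\alpha_i)\ge c\,p_i\min\{1,t\sqrt{\log N}\}.$$

The map $\Psi_u$ sends $E_i^t\setminus E_i$ into $\{0<g_i<w/2\}$. The latter sets are pairwise disjoint and contained in $\{g<w/2\}$. Summing over light $i$ proves the second conclusion. □

### C.3 Proof of Theorem 5.2(a)

Let $p=\lceil\Lambda^2\rceil\le d$. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most an $e^{-p/8}$ fraction of $\{\pm1\}^p$. Greedy selection therefore gives at least $e^{p/8}$ words at pairwise Hamming distance at least $p/4$.

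Keep $N=\lfloor e^{\Lambda^2/64}\rfloor$ of them, multiply by $\Lambda/\sqrt p$, and pad with zeros. The resulting vectors satisfy $|b_i|=\Lambda$ and $|b_i-b_j|\ge\Lambda$ for $i\ne j$. Set

$$P_T=\frac1N\sum_{i=1}^N\mathcal N(b_i,I)\in\mathcal P_d(\Lambda).$$

Let $O_i$ be the open Voronoi cell of $b_i$, and take $w=\Lambda/4$. Each bisector defining $O_i$ is at distance at least $\Lambda/2$ from $b_i$. A union bound gives

$$\mathcal N(b_i,I)(g_i<w)\le Ne^{-\Lambda^2/32}\le e^{-\Lambda^2/64}\le\varepsilon.$$

Consequently $P_T(g_i\ge w)\ge1/(2N)$ and $P_T(g<w/2)\le\varepsilon$.

We may assume $L\le\Lambda^2/\varepsilon$. Since $\sqrt r\le\Lambda$, the right side of (13), with $b_0=\Lambda$, is at most $16(769D\Lambda^2/\varepsilon)^r$. The hypothesis $\Lambda^2\ge Cr\log(D\Lambda/\varepsilon)$ thus implies (13) when $C$ is large. Lemma C.1 and (12), both with $a=T$, give

$$2\varepsilon\ge\int\rho_u(g<w/2)\,\mu_T(du)\ge c\min\{1,\Lambda^2/L\}.$$

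For $\varepsilon_0<c/2$, this forces $L\ge c\Lambda^2/(2\varepsilon)$. □

### C.4 Proof of Theorem 5.2(b)

**The example.** Put $\ell=r\log(rD/\varepsilon)$ and $N=\lceil e^{C_0\ell}\rceil$, where $C_0$ is a large universal constant. The dimension hypothesis ensures $N\le d$. Define

$$O_i=\{x:x_i>x_j\text{ for all }j\le N,\ j\ne i\},\qquad w=\frac1{4\sqrt{\log N}}.$$

The set $\{g_i\ge w\}$ contains $O_i+\sqrt2\,we_i$. Also $\gamma_d(O_i)=1/N$, and $\mathbb E[x_i\mid O_i]=\mathbb E\max_{j\le N}x_j\le\sqrt{2\log N}$. Jensen's inequality gives

$$\gamma_d(g_i\ge w)\ge\int_{O_i}e^{-\sqrt2wx_i-w^2}d\gamma_d\ge\frac{e^{-1/2-w^2}}N\ge\frac1{2N}.$$

Let $P_T=f\gamma_d$ with $f\propto e^{\min(g,w)}$. Then $P_T\in\mathcal P_d(1)$ and $1/2\le f\le2$. On $\{g\ge w\}$, the function $f$ equals its maximum $f_{\max}\ge1$. On $\{g<w/2\}$, it is at most $f_{\max}e^{-w/2}\le f_{\max}-w/4$.

**Checking (13).** We may assume $L\le1/\varepsilon$. Since $\log N\le2C_0r^2D/\varepsilon$, the logarithm of the right side of (13), with $b_0=0$, is at most

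$$\log16+r\log(385\sqrt{2C_0})+\tfrac32\ell\le\tfrac12C_0\ell$$

for large $C_0$. Lemma C.1 therefore applies with $a=S$.

**The likelihood ratio along fibers.** Let $F=f\circ\Phi^{-1}$, so that $\Phi_\#P_T=F\,\Phi_\#P_S$. By (1) and $F\le2$, the signed measure $\mu_T\otimes\lambda-F(\mu_S\otimes\lambda)$ has variation norm at most $6\varepsilon$. If $h$ is the density of the absolutely continuous part of $\mu_T$ relative to $\mu_S$, it follows that

$$\iint|h(u)-f(x)|\,\rho_u(dx)\,\mu_S(du)\le6\varepsilon.$$

Whatever the value of $h(u)$, the integrand is at least $w/8$ throughout one of the sets $\{g\ge w\}$ and $\{g<w/2\}$. Lemma C.1 gives

$$6\varepsilon\ge\frac18\cdot\frac w8\cdot\min\Big\{\frac18,\frac c{4L}\Big\}\ge\frac{c'w}{L}.$$

Since $w\ge c/\sqrt\ell$, the claim follows. □

## D REMAINING PROOFS

*Proof of Corollary 5.3.* For small $\varepsilon$, the map in Theorem 5.1 has encoder constant at most $(\Lambda/\varepsilon)^{22}$. Moving $r-1$ Gaussian coordinates into its active block makes it a normalized rank-$r$ map. This gives both upper bounds.

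For the lower bounds, apply Theorem 5.2 with $D=(\Lambda/\varepsilon)^q$ and $L=\max\{1,\operatorname{Lip}(\Phi^{-1})\}$. If $C_2$ is large in terms of $r$ and $q$, then $\Lambda^2\ge C_2\log(1/\varepsilon)$ implies the hypothesis of (a) for large $d$. Otherwise $\log(rD/\varepsilon)=O_{r,q}(\log(1/\varepsilon))$, and we use (b) together with $\mathcal P_d(1)\subseteq\mathcal P_d(\Lambda)$. For small $\varepsilon$ both lower bounds exceed $1$, so they apply to $\operatorname{Lip}(\Phi^{-1})$ itself. □

*Proof of Corollary 5.4.* Rescale $\Phi$ so that $\operatorname{Lip}(\Phi)=1$. Its decoder constant now equals the original product of constants and is at least $1$. The law $\lambda'=W_\#\gamma_d$ is a $1$-Lipschitz image of a Gaussian, and (1) for the source gives $\mathrm{TV}(\lambda,\lambda')\le\varepsilon$. Replacing $\lambda$ by $\lambda'$ makes the map normalized with accuracy $2\varepsilon$. Theorem 5.2 then applies with $D=1$. □

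*Proof of Proposition 4.2.* Let $P_T=f\gamma_d$, where $\log f$ is $|x|-\sqrt d$ clipped to $[-1,1]$, plus a normalizing constant. Then $P_T\in\mathcal P_d(1)$ and $|\nabla f|\le e^2$. Under $\gamma_d$, the variable $|x|-\sqrt d$ converges in law to $\mathcal N(0,1/2)$. Hence $\mathrm{TV}(P_S,P_T)\ge c$ for large $d$.

Let $\Pi$ be the orthogonal projection onto the row space of $U$. The Poincaré inequality, Jensen's inequality, and rotational symmetry give

$$4\,\mathrm{TV}(U_\#P_S,U_\#P_T)^2\le\operatorname{Var}_{\gamma_d}\mathbb E[f\mid\Pi x]\le\int|\Pi\nabla f|^2d\gamma_d\le e^4\frac rd.$$

Applying (1) to the joint laws and then to their active marginals yields

$$c\le2\varepsilon+\mathrm{TV}(\mu_S,\mu_T)\le4\varepsilon+\mathrm{TV}(U_\#P_S,U_\#P_T)\le4\varepsilon+\frac{e^2}{2}\sqrt{\frac rd}.\qquad\square$$
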